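# Stability in Asynchronous Stochastic Approximation with Anticipating Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study asynchronous stochastic approximation in which each component has its own stream of samples, and the order of the updates may depend on all the samples, including future ones. For noise that is Lipschitz in the iterate, we prove that the stability and convergence theorems of Yu, Wan, and Sutton hold for all admissible schedules at once, outside a single null set. Under their more general noise condition this is false. We find the sharp threshold between the two cases, which involves the entropy of the schedule. The results apply to average-reward Q-learning with parallel simulators whose running times depend on their samples.

## 1 Introduction

Consider an asynchronous stochastic approximation (SA) algorithm on $\mathbb R^d$ in which each component $i\in\mathcal I=\{1,\dots,d\}$ has its own i.i.d. samples $\zeta^i_1,\zeta^i_2,\dots$. A *schedule* is a sequence $Y=(Y_n)_{n\ge0}$ of nonempty subsets of $\mathcal I$. Its update counts are $\nu(n,i)=\sum_{k=0}^n\mathbb 1\{i\in Y_k\}$. At iteration $n$, the components outside $Y_n$ stay fixed, and each $i\in Y_n$ consumes its next sample:
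$$x_{n+1}(i)=x_n(i)+\alpha_{\nu(n,i)}\Big(h_i(x_n)+F_i\big(x_n,\zeta^i_{\nu(n,i)}\big)+\epsilon_{n+1}(i)\Big).\tag{1}$$
Here $F_i(x,\cdot)$ is centered noise and $\epsilon_{n+1}$ is a vanishing bias.

Yu, Wan, and Sutton [1] proved that such iterates are bounded almost surely (a.s.) when $h$ meets the Borkar–Meyn criterion [2] and the schedule meets Borkar's asynchrony conditions [3]. They gave one proof for noise that is uniformly Lipschitz in $x$, and another that needs only a conditional variance bound. Both require the noise to be centered given the past *and the choice of $Y_n$*. The same requirement appears in their later version [4] and in [5, 6].

This requirement can fail in ordinary implementations. If simulators run in parallel, the first one to report is likely to hold a sample that was quick to produce. The effect is known in parallel simulation [7] and asynchronous optimization [8], and Kushner and Yin [9, Chap. 12] analyze particular stochastic models of computation times. The local stepsizes in (1) suggest a question that needs no such model, since each sample receives the same stepsize whenever it is used:

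> *If the samples are drawn first and the schedule is chosen afterwards, is the algorithm still stable? Does the answer depend on which of the two noise conditions of [1] holds?*

To our knowledge, this question has not been studied. Its scheduler resembles the clairvoyant demon of Coppersmith, Tetali, and Winkler [10], who interleaves random walks with knowledge of their futures.

Our main contribution is a sharp answer. For Lipschitz noise, one null set serves for all admissible schedules (Theorem 1). Near a sufficiently stable equilibrium, anticipation cannot even change the fluctuations of order $n^{-1/2}$ (Theorem 4). For other noise, suppose that:

- its size is $\sigma\|x\|$ and its local Lipschitz constant grows like $\|x\|^\theta$;
- $h$ points inward at rate $\mu$, and $\alpha_n\sim a/n$;
- the schedule has entropy $H$ and smallest update frequency $\Delta$.

Then stability and convergence hold whenever
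$$a\,\theta\,\Big(\sigma\sqrt{2H/\Delta}-\mu\Big)<1$$
(Theorem 2). When the inequality is reversed, reordering the updates within blocks of fixed length can make the iterates diverge, even for $h(x)=-\mu x$. No variance bound, however small, prevents this (Theorem 3).

The noise in average-reward Q-learning [11, 12] is Lipschitz. These algorithms therefore converge with parallel simulators and sample-dependent running times (Corollary 1).

Section 2 sets out the framework and the main theorems, and proves a uniform averaging estimate. Section 3 proves Theorems 1–3. Section 4 treats fluctuations and Q-learning, and Section 5 discusses the limits of the results.

## 2 Algorithmic Framework, Main Results, and Preliminary Analysis

All norms are Euclidean. The samples $\zeta^i_k$ are mutually independent, their laws depend only on $i$, and each $F_i$ is measurable. The first two assumptions are those of [1] and are in force throughout.

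**Assumption 1 (The function $h$).** The function $h$ is Lipschitz. As $c\to\infty$, $h(cx)/c$ converges locally uniformly to a function $h_\infty(x)$, and the origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

**Assumption 2 (Stepsizes).** The $\alpha_n$ are positive and eventually nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. For every $c\in(0,1)$, we have $\sup_n\alpha_{[cn]}/\alpha_n<\infty$ and $\sum_{k\le cn}\alpha_k\big/\sum_{k\le n}\alpha_k\to1$.

We treat the asynchrony conditions of [1] as properties of an individual sequence. Let $N(n,\tau)=\min\{m>n:\sum_{k=n}^m\alpha_k\ge\tau\}$. A schedule is *admissible* if
$$\Delta(Y):=\min_i\liminf_{n\to\infty}\nu(n,i)/n>0$$
and the ratio $\sum_{k=\nu(n,i)}^{\nu(N(n,\tau),i)}\alpha_k\big/\sum_{k=\nu(n,j)}^{\nu(N(n,\tau),j)}\alpha_k$ converges for all $i,j$ and $\tau>0$.

Given the samples, a *run* is any sequence satisfying (1) with an admissible schedule and with $\|\epsilon_{n+1}\|=o(1+\|x_n\|)$. We call a run *regular* if it is bounded and converges to a compact, connected, internally chain transitive invariant set of $\dot x=h(x)$.

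Write $F_i(x,z)=w_i(z)+g_i(x,z)$, where $w_i(z)=F_i(0,z)$.

**Assumption 3 (Noise).** For some constants $\sigma,L>0$ and $\theta\ge0$, and for all $i,x,y,z$:

(i) $\mathbb E F_i(x,\zeta^i_1)=0$ and $\mathbb E\,w_i(\zeta_1^i)^2<\infty$.

(ii) $\mathbb E\exp\big(s\,g_i(x,\zeta^i_1)\big)\le\exp(s^2\sigma^2\|x\|^2/2)$ for all $s\in\mathbb R$.

(iii) $|g_i(x,z)-g_i(y,z)|\le L\,(1+\|x\|\vee\|y\|)^\theta\,\|x-y\|$.

**Remark 1 (About the conditions).**

(a) The case $\theta=0$ is the Lipschitz noise condition of [3] and [1, Appendix], stated for separate streams. In this case (ii) is automatic, with $\sigma=L$, by Hoeffding's lemma.

(b) For any $\theta$, if $Y_n$ depends only on samples already consumed, then (i) and (ii) imply the general noise condition of [1]. The run is then regular a.s.

(c) A simple example with $\theta=1$ is $g_i(x,z)=z\sigma\|x\|\sin(x(1)+x(2))$, where $z$ is a random sign.

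### 2.1 Stability and Convergence Theorems

**Theorem 1 (Lipschitz noise).** *Let Assumption 3 hold with $\theta=0$. Then, almost surely, every run is regular.*

The exceptional null set does not depend on the schedule, the bias, or the initial point.

For general noise, let $H_N(Y)$ be the Shannon entropy, in natural units, of the empirical distribution of $Y_0,\dots,Y_{N-1}$. Put
$$H(Y)=\limsup_{N\to\infty} H_N(Y),\qquad \mu=-\limsup_{\|x\|\to\infty}\frac{\langle x,h(x)\rangle}{\|x\|^2}.$$
The number $\mu$ may have either sign. When $n\alpha_n\to a\in[0,\infty)$, define
$$\lambda(Y)=a\Big(\sigma\sqrt{2H(Y)/\Delta(Y)}-\mu\Big).$$

**Theorem 2 (Entropy condition).** *Let $n\alpha_n\to a\in[0,\infty)$ and $\epsilon_n\equiv0$, fix $x_0$, and let Assumption 3(i)–(ii) hold. Almost surely, the following hold for all admissible schedules $Y$.*

*(i) $\|x_n\|=O(n^{\lambda'\vee0})$ for every $\lambda'>\lambda(Y)$. In particular, the run is bounded if $\lambda(Y)<0$.*

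*(ii) If Assumption 3(iii) also holds and $\theta\lambda(Y)<1$, the run is regular.*

Thus every admissible schedule is safe if $n\alpha_n\to0$. The same is true if the Lipschitz constant grows more slowly than every power of $\|x\|$. For single-component updates with equal frequencies, the condition reads $a\theta(\sigma\sqrt{2d\log d}-\mu)<1$.

For the converse, let $q$ be a probability distribution on the nonempty subsets of $\mathcal I$, with rational values and entropy $H>0$. Put $p_i=\sum_{S\ni i}q(S)$, and suppose that $\Delta=\min_ip_i>0$. An *$m$-word* is a sequence of $m$ subsets in which each $S$ occurs $mq(S)$ times. When $\alpha_n=a/n$, every concatenation of $m$-words is admissible, because $\nu(n,i)=p_in+O(1)$. It has $H(Y)=H$ and $\Delta(Y)=\Delta$.

**Theorem 3 (Sharpness).** *Let $h(x)=-\mu x$, $\alpha_n=a/n$ for $n\ge1$, and $\epsilon_n\equiv0$. Let $a,\mu,\theta>0$ and $\lambda'>1/\theta$.*

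*(i) Suppose $a(\sigma\sqrt{2H/\Delta}-\mu)>\lambda'$. Then there exist a noise satisfying Assumption 3 with these $\sigma,\theta$, and an integer $m$, with the following property. For every $\gamma>0$ and all sufficiently large $\|x_0\|$, some sample-dependent concatenation of $m$-words gives*
$$\mathbb P\big(\|x_n\|\ge n^{\lambda'}\text{ for all large }n\big)\ge1-\gamma.$$
*Each word depends only on the past and on the samples that it will consume.*

*(ii) For every $K>0$, the same conclusion holds for a noise that satisfies $\mathbb EF_i(x,\zeta^i_1)^2\le K\|x\|^2$, and Assumption 3 with this $\theta$ and some $\sigma$.*

This instability differs from the one caused by unbalanced stepsizes [13]. Here the counts stay within a constant of those of a periodic schedule, under which $x_n\to0$ a.s.

### 2.2 Preliminary Analysis

Put $\beta_n(i)=\alpha_{\nu(n,i)}\mathbb 1\{i\in Y_n\}$ and $B_n=\operatorname{diag}(\beta_n(i))$. For $i\in Y_n$, let $W_n(i)=w_i(\zeta^i_{\nu(n,i)})$ and $G_n(i)=g_i(x_n,\zeta^i_{\nu(n,i)})$, and set the other entries to zero. Then
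$$x_{n+1}=x_n+B_n\big(h(x_n)+W_n+G_n+\epsilon_{n+1}\big).$$
Write $t(n,N)=\sum_{l=n}^{N-1}\alpha_l$. The constant $C$ may change from line to line. In pathwise estimates it may depend on the run.

We use the results of [1] only on a one-point probability space, where they take the following form.

**Proposition 1 ([1, Lemmas 1–2 and Theorems 1–2]).** *Let $Y$ be admissible.*

*(i) For large $n$, $\|B_n\|\le C\alpha_n$ and $\sum_i\beta_n(i)\ge\alpha_{n+1}$. For all $i,j$ and $\tau>0$, we have $\sum_{l=n}^{N-1}(\beta_l(i)-\beta_l(j))\to0$ as $n\to\infty$, uniformly over $N$ with $t(n,N)\le\tau$.*

*(ii) Suppose $y_{n+1}=y_n+B_n(h(y_n)+e_{n+1})$ for large $n$, with $\|e_{n+1}\|=o(1+\|y_n\|)$. Then $\{y_n\}$ is bounded and converges to a compact, connected, internally chain transitive invariant set of $\dot x=h(x)$.*

Assumption 2 gives $t(0,2n)/t(0,n)\to1$. Together with monotonicity, this implies that for every $\gamma>0$,
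$$t(0,n)=O(n^\gamma),\qquad\alpha_n=O(n^{\gamma-1}).\tag{2}$$

The series $\sum_k\alpha_kw_i(\zeta^i_k)$, $\sum_k\alpha_k\big(|w_i(\zeta^i_k)|-\mathbb E|w_i(\zeta^i_1)|\big)$ and $\sum_k\alpha_k^2w_i(\zeta^i_k)^2$ converge a.s., and none of them involves the schedule. Hence, a.s., every run satisfies
$$\sum_{l=n}^{N-1}B_lW_l=o(1),\qquad\sum_{l=n}^{N-1}\|B_lW_l\|\le C\,t(n,N)+o(1),\qquad\sum_l\|B_lW_l\|^2<\infty,\tag{3}$$
where the $o(1)$ terms vanish as $n\to\infty$, uniformly in $N$.

For the terms $G_n$ we use pathwise averaging, as in the Kushner–Clark method [9] and in the synchronous stability analysis of Liu, Chen, and Zhang [14]. The averaging must now be uniform over all states that a scheduler might reach. Let
$$D_n=\{x:\ \|x\|\le e^n,\ (1+\|x\|)^\theta\le n\}.$$
Assumption 3 is in force in Lemmas 1–3.

**Lemma 1.** *Almost surely, for all large $n$, all $i$, all $1\le k\le k'\le3n$, and all $x\in D_n$,*
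$$\Big|\sum_{l=k}^{k'}g_i(x,\zeta^i_l)\Big|\le C\sqrt{(k'-k+1)\log n}\;\big(\|x\|+1/n\big).$$

*Proof.* Divide $D_n$ into a ball of radius $1/n$ and $O(n)$ dyadic shells. Covering each piece gives a set of $O(n^{2d+1})$ points of $D_n$ such that every $x\in D_n$ is within $n^{-2}(\|x\|+1/n)$ of one of them.

By Assumption 3(ii), for $C$ large, the inequality fails for a given net point and given $i,k,k'$ with probability at most $n^{-2d-5}$. A union bound and the Borel–Cantelli lemma prove it on the net. By Assumption 3(iii), passing from the net to $x$ changes the sum by at most $3L(\|x\|+1/n)$. ∎

Call a run *tame*, with exponent $\eta\in(0,1]$, if for all large $n$,
$$\|x_n\|\le e^n\quad\text{and}\quad(1+\|x_n\|)^\theta\le n^{1-\eta}.$$

**Lemma 2.** *Almost surely, the following holds for every tame run and every $\tau>0$. If $n$ is large and $t(n,N)\le\tau$, then*
$$\Big\|\sum_{l=n}^{N-1}B_lG_l\Big\|\le C\big(n^{-\eta/11}X+n^{-3\eta/5}\big),\qquad X=\max_{n\le l<N}\|x_l\|.$$

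*Proof.* Divide $[n,N)$ into consecutive blocks. The block starting at $b$ has length $m_b=\lceil b^{\eta/5}\rceil$, except that the last block may be shorter. By Assumption 2 and (2), $\sum_b\alpha_bm_b\le C$.

First replace $x_l$ by $x_b$ in $G_l$ throughout the block. Each component consumes at most $m_b$ consecutive samples there, with nonincreasing stepsizes bounded by $C\alpha_b$. Summation by parts and Lemma 1 bound the resulting sum by
$$C\alpha_b\sqrt{m_b\log b}\,(X+1/b)\le C\alpha_bm_b\,b^{-\eta/11}(X+1/b).$$

By Assumption 3(iii) and tameness, the error made in this replacement is at most
$$Cm_b\alpha_b\,b^{1-\eta}\sum_{l\in\text{block}}\|x_{l+1}-x_l\|.$$
The factor before the sum is $O(b^{-7\eta/10})$, by (2). Lemma 1 with $k=k'$ gives
$$\|x_{l+1}-x_l\|\le C\alpha_l\sqrt{\log l}\,(1+X)+\|B_lW_l\|.$$
By (3), the replacement errors therefore total at most $Cn^{-3\eta/5}(1+X)$. Adding the two contributions proves the lemma. ∎

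## 3 Stability Analysis

We first show that tame runs are regular, which proves Theorem 1. We then bound the growth that a schedule can produce, which proves Theorem 2. Finally, we show that the bound cannot be improved.

### 3.1 Converting the Noise into a Vanishing Bias

This step uses the bias term that [1] allows in its stability theorem.

**Lemma 3.** *Almost surely, every tame run is regular.*

*Proof.* Fix a small $\tau>0$, and choose $n_k\uparrow\infty$ with $t(n_k,n_{k+1})\in[\tau,2\tau]$. For $n_k\le n\le n_{k+1}$, let
$$S^k_n=\sum_{l=n_k}^{n-1}B_l(W_l+G_l),\qquad X_k=1+\max_{n_k\le l\le n_{k+1}}\|x_l\|.$$
By (3) and Lemma 2, $\max_n\|S^k_n\|=o(X_k)$. Hence $\|x_n-x_{n_k}\|\le(C\tau+o(1))X_k$, with $C$ independent of $\tau$. For $\tau$ small and $k$ large, it follows that $X_k\le2(1+\|x_n\|)$ throughout the window.

By Proposition 1(i), the sums $s_k(i)=\sum_{l=n_k}^{n_{k+1}-1}\beta_l(i)$ are eventually bounded away from zero. Spread the total noise of each window evenly over that window by setting
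$$y_n(i)=x_n(i)-S_n^k(i)+\frac{S^k_{n_{k+1}}(i)}{s_k(i)}\sum_{l=n_k}^{n-1}\beta_l(i).$$
Then $y_n=x_n$ at both ends of each window, and $\|y_n-x_n\|=o(X_k)$. Moreover, $y_{n+1}=y_n+B_n(h(y_n)+e_{n+1})$, where
$$e_{n+1}(i)=h_i(x_n)-h_i(y_n)+\epsilon_{n+1}(i)+S^k_{n_{k+1}}(i)/s_k(i)=o(1+\|y_n\|).$$
Proposition 1(ii) applies to $\{y_n\}$. In particular, $X_k$ is bounded, so $x_n-y_n\to0$. ∎

*Proof of Theorem 1.* When $\theta=0$, we have $|g_i(x,z)|\le L\|x\|$. Therefore
$$1+\|x_{n+1}\|\le(1+\|x_n\|)\big(1+C\alpha_n+\|B_nW_n\|\big).$$
By (2) and (3), $\log(1+\|x_n\|)=O(\sqrt n)$. Every run is thus tame with $\eta=1$, and Lemma 3 applies. ∎

### 3.2 Bounding Growth by the Entropy of the Schedule

Selecting among sub-Gaussian variables creates a bias of at most the order of the square root of the selection entropy; see, for example, [15]. We need a version of this principle that holds on all time intervals of all schedules.

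*Proof of Theorem 2.* Part (ii) follows from part (i): take $\lambda'>\lambda(Y)\vee0$ with $\theta\lambda'<1$, and apply Lemma 3. We prove part (i) in three steps.

**Step 1: Two inequalities for all schedules.** Let $u_n=x_n/\|x_n\|$ and $\hat G_n=G_n/(\sigma\|x_n\|)$, with both set to zero if $x_n=0$. Define
$$\chi_n=n\langle u_n,B_n\hat G_n\rangle,\qquad v_n=n^2\|B_nu_n\|^2.$$
Along a fixed deterministic schedule, the samples used at iteration $n$ are independent of each other and of the past. Assumption 3(ii) therefore gives
$$\mathbb E\big[e^{s\chi_n-s^2v_n/2}\mid\text{past}\big]\le1,\qquad\mathbb E\big[e^{\|\hat G_n\|^2/4}\mid\text{past}\big]\le2^{d/2}.$$

There are fewer than $2^{dN}$ sequences $(Y_0,\dots,Y_{N-1})$. They have at most $(N+1)^{2^d}$ empirical distributions, and each distribution is shared by at most $e^{NH_N}$ sequences. Apply Markov's inequality, a union bound, and the Borel–Cantelli lemma. Almost surely, for each rational $s>0$ and all large $N$, all schedules and all $m<N$ satisfy
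$$\sum_{n=m}^{N-1}\Big(s\chi_n-\frac{s^2v_n}2\Big)\le NH_N(Y)+(2^d+3)\log(N+1),\qquad\sum_{n<N}\|\hat G_n\|^2\le8dN.\tag{4}$$

Fix samples satisfying (3) and (4), an admissible $Y$, and $\lambda'>\lambda(Y)$. Write $H=H(Y)$ and $\Delta=\Delta(Y)$. Since
$$\inf_{s>0}\Big(\frac{\sigma H}s+\frac{\sigma sa^2}{2\Delta}\Big)=a\sigma\sqrt{2H/\Delta},$$
we can choose $H'>H$, $b>a/\Delta$, $\mu'<\mu$ and a rational $s>0$ such that
$$\sigma H'/s+a(\kappa-\mu')<\lambda',\qquad\text{where }\kappa=\sigma sb/2.\tag{5}$$
For large $n$, we have $n\|B_n\|\le b$.

Put $c_n=C(1+\|\hat G_n\|)/n+\|B_nW_n\|$, so that $\|x_{n+1}-x_n\|\le c_n(1\vee\|x_n\|)$. By (3), (4) and the Cauchy–Schwarz inequality,
$$\sum_nc_n^2<\infty,\qquad\limsup_{n\to\infty}\sum_{n\le l\le(1+\delta)n}c_l\le C\sqrt\delta\quad(0<\delta\le1).\tag{6}$$

**Step 2: Growth during an excursion.** Take $R\ge1$ so large that $\langle x,h(x)\rangle\le-\mu'\|x\|^2$ for $\|x\|\ge R$. Suppose that $m$ is large and $\|x_n\|\ge R$ for $m\le n<N$. All sums in this step are over this range, and $O(1)$ terms are uniform in $m$ and $N$.

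For a unit vector $u$, we have $\log\|u+y\|\le\langle u,y\rangle+\|y\|^2/2$. With (3) and (6), this gives
$$\log\frac{\|x_N\|}{\|x_m\|}\le\sum\frac{\langle u_n,B_nh(x_n)\rangle}{\|x_n\|}+\sigma\sum\frac{\chi_n}n+\frac CR\log\frac Nm+O(1).\tag{7}$$

For every upper limit $k>m$ in place of $N$, the first sum in (4) is at most $H'k$. Also, $v_n/n\le b\langle u_n,B_nu_n\rangle$. Summation by parts therefore yields
$$\sigma\sum\frac{\chi_n}n\le\frac{\sigma H'}s\log\frac Nm+\kappa\sum\langle u_n,B_nu_n\rangle+O(1).\tag{8}$$

The two sums that remain in (7) and (8) add up to $\sum_n\sum_i\beta_n(i)f_i(x_n)$, where
$$f_i(x)=x(i)\big(h_i(x)+\kappa x(i)\big)/\|x\|^2.$$
Outside the unit ball, the $f_i$ are bounded and satisfy $|f_i(x)-f_i(y)|\le C\|x-y\|/\|x\|$. For $\|x\|\ge R$, they satisfy $\sum_if_i(x)\le\kappa-\mu'$.

Divide $[m,N)$ into windows $[n,\lceil(1+\delta)n\rceil)$ and a final remainder, which contributes $O(1)$. On each full window, make two replacements:

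- Replace $f_i(x_l)$ by $f_i(x_n)$. By (6), this costs at most $C\delta^{3/2}$.
- Replace $\sum_l\beta_l(i)$ by $\sum_l\beta_l(1)$. By Proposition 1(i), this costs at most $\delta^{3/2}$ once $m$ is large.

There are at most $(2/\delta)\log(N/m)$ full windows. Since $k\alpha_k\to a$ and $\nu(n,1)/n$ stays between positive constants, $\sum\beta_n(1)=(a+o(1))\log(N/m)+O(1)$ as $m\to\infty$. Hence
$$\sum_n\sum_i\beta_n(i)f_i(x_n)\le\big(a(\kappa-\mu')+C\sqrt\delta+o(1)\big)\log\frac Nm+O(1).\tag{9}$$

**Step 3: Conclusion.** Take $R$ large and $\delta$ small, and then $m_0$ large. By (5) and (7)–(9),
$$\|x_N\|\le C\|x_m\|(N/m)^{\lambda'}$$
whenever $m\ge m_0$ and $\|x_n\|\ge R$ on $[m,N)$. Given $N\ge m_0$, choose the smallest such $m\le N$. Either $m=m_0$, or $\|x_{m-1}\|<R$ and hence $\|x_m\|\le(1+c_{m-1})R\le2R$. In both cases $\|x_N\|\le CN^{\lambda'\vee0}$. ∎

### 3.3 Attaining the Growth Bound

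We construct a noise field that varies on the scale $\|x\|^{1-\theta}$. One update moves the iterate by about $\|x\|/n$. Once $\|x\|^\theta$ greatly exceeds $n$, different update orders read independent values from the same samples. The scheduler can then follow the best branch of a branching random walk.

We use the Hammersley–Kingman–Biggins theorem [16] in the following form. Suppose each particle has the same number, at least two, of children, with bounded displacements $X_j$. The displacement vectors are i.i.d. across parents, but siblings may be dependent. Then the largest position in generation $k$, divided by $k$, converges a.s. to
$$\inf_{s>0}\frac1s\log\mathbb E\sum_je^{sX_j}.$$

*Proof of Theorem 3.* Relabel the components so that $p_1=\Delta$. All constants in this proof are deterministic.

**Step 1: The law of the noise.** For a bounded, symmetric, atomless random variable $\xi$, put
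$$\psi(s)=\log\mathbb Ee^{s\xi},\qquad c(\xi)=\inf_{s>0}\frac{H+\Delta\psi(s)}s.$$
We choose $\xi$ so that
$$a\big(c(\xi)/\Delta-\mu\big)>\lambda_2>\lambda_1>\lambda'\tag{10}$$
for some $\lambda_1,\lambda_2$.

For part (i), let $\xi=\sigma R\tanh(\mathcal N/R)$, with $\mathcal N$ standard normal. As $R\to\infty$, $\psi(s)$ increases to $\sigma^2s^2/2$, uniformly on bounded intervals. Since $\psi(s)/s$ is nondecreasing, large $s$ eventually play no role in the infimum. Thus $c(\xi)\to\sigma\sqrt{2H\Delta}$, and (10) holds for large $R$.

For part (ii), take $R$ large and choose $\xi$ with $\mathbb E\xi^2\le K$ and $\mathbb P(\xi\ge R)\ge R^{-3}$. Then $\psi(s)\ge0\vee(sR-3\log R)$. Splitting the infimum at $s=6(\log R)/R$ gives
$$c(\xi)\ge\min\Big\{\frac{HR}{6\log R},\frac{\Delta R}2\Big\}.$$
Again (10) holds for large $R$.

**Step 2: The noise field.** A sample $z$ consists of a uniform point $U\in[0,1]^d$ and copies $(\xi_k)_{k\in\mathbb Z^d}$ of $\xi$, all independent. For a small $\varepsilon>0$, define
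$$\varphi(y)=1\wedge\varepsilon^{-1}\operatorname{dist}\big(y,\mathbb R^d\setminus(0,1)^d\big),\qquad Z(y,z)=\sum_k\xi_k\,\varphi(y+U-k).$$
At most one term of this sum is nonzero. With $\Psi(x)=\|x\|^{\theta-1}x$ and $\Psi(0)=0$, set
$$F_i(x,z)=\|x\|\,Z(\Psi(x),z).$$

The field $Z$ is bounded and Lipschitz, uniformly in $z$. The derivative of $\Psi$ is symmetric, with eigenvalues $\|x\|^{\theta-1}$ and $\theta\|x\|^{\theta-1}$. These facts give Assumption 3(iii). For each $y$, the variable $Z(y,\cdot)$ has the symmetric atomless law of $\xi\varphi(U)$. This gives the other required properties of the noise.

**Step 3: The gain from one word.** Let $n$ be a large multiple of $m$, and let $r_n=\|x_n\|$. All $m$-words consume the same samples. So the samples that remain at time $n$ are independent of the $\sigma$-field $\mathcal G_n$ generated by those consumed earlier.

For each proper prefix $v$ of an $m$-word, let $x_v$ be the state reached from $x_n$ along $v$. Let $Z_v(i)$ be the value of $Z(\Psi(x_v),\cdot)$ at the next unused sample of stream $i$. Given a $\mathcal G_n$-measurable sign $\varsigma$, define the *score* of a word as $\varsigma\sum_vZ_v(1)$. The sum is over the prefixes of the word that are followed by an update of component 1. The scheduler chooses a word with the largest score, which we denote by $M_n$.

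Consider an ideal system in which the $Z_v(i)$ are replaced by independent copies $\hat\xi_v(i)$ of $\xi$. Denote its states by $\hat x_v$ and its largest score by $\hat M$. Take $m=k\ell$, and consider only concatenations of $k$ $\ell$-words. Their scores form a branching random walk.

There are $e^{\ell H_\ell}$ $\ell$-words, where $H_\ell\to H$. Each displacement is a sum of $\ell\Delta$ independent copies of $\xi$. The speed per iteration is therefore $\inf_s(H_\ell+\Delta\psi(s))/s$, which is at least $(1\wedge H_\ell/H)\,c(\xi)$. By (10) and bounded convergence, we can fix $\ell$ and $k$ so that
$$a\big(\mathbb E\hat M/\Delta-\mu m\big)>m\lambda_2.\tag{11}$$
This choice does not depend on $\varepsilon$.

We next compare the two systems when $r_n\ge n^{\lambda'}$. Let $v\ne v'$ have longest common prefix $o$. Some component $i$ is updated at $o$ on the way to exactly one of $v,v'$. All states in the block equal $x_n+O(r_n/n)$, so
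$$\frac n{r_n}\big(\hat x_v(i)-\hat x_{v'}(i)\big)=\pm\frac a{p_i}\hat\xi_o(i)+\big(\text{terms independent of }\hat\xi_o(i)\big)+O(1/n).$$
The formula for the derivative of $\Psi$ gives
$$\|\Psi(\hat x_v)-\Psi(\hat x_{v'})\|\ge C^{-1}r_n^{\theta-1}\|\hat x_v-\hat x_{v'}\|.$$
Now $r_n^\theta/n\ge n^{\theta\lambda'-1}\to\infty$, and $\xi$ is atomless. Hence the points $\Psi(\hat x_v)$ are pairwise more than $\sqrt d$ apart with conditional probability $1-o(1)$, uniformly in $x_n$.

Draw the shifts $U$ independently of the ideal system. Except with probability $O(\varepsilon)$, each point $\Psi(\hat x_v)$ lies where the corresponding factors $\varphi$ equal 1. Reveal the actual values $Z_v(i)$ in order of increasing prefix length. Whenever this requires a coefficient $\xi_k$ that has not yet been seen, assign it the value $\hat\xi_v(i)$.

This procedure gives the actual system its correct law. On the two events just described, no coefficient is needed twice, and by induction the two systems agree. Scores are bounded, so
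$$\mathbb E[M_n\mid\mathcal G_n]\ge\mathbb E\hat M-O(\varepsilon)-o(1).$$

Define $V_n$ by $\varsigma(x_{n+m}(1)-x_n(1))=r_nV_n/n$. The recursion gives
$$|V_n|\le C,\qquad|r_{n+m}-r_n|\le Cr_n/n,\qquad V_n\ge a(M_n/\Delta-\mu m)-C/n.\tag{12}$$
Fix $\varepsilon$ small. By (11), for all large $n$,
$$\mathbb E[V_n\mid\mathcal G_n]\ge m\lambda_2\quad\text{on }\{r_n\ge n^{\lambda'}\}.\tag{13}$$

**Step 4: Divergence.** In this step, $n_0$, $n$ and $N$ are multiples of $m$. Repeat one fixed word until time $n_0$. From then on, use the rule of Step 3, with $\varsigma$ chosen so that $\varsigma x_{n_0}(1)\ge0$.

By (12), there is a constant $c_0>0$ such that $r_n\ge c_0r_{n_0}$ on $[n_0,2n_0]$ for every large $n_0$. Choose $\eta>0$ with $2C\eta\le m(\lambda_2-\lambda_1)$ and $\eta\le\lambda_1c_0/4$.

Put $\tilde V_n=V_n-\mathbb E[V_n\mid\mathcal G_n]$. By Doob's inequality, for $n_0$ large, all partial sums of $\sum_{n\ge n_0}\tilde V_n/n$ lie in $[-\eta,\eta]$ with probability at least $1-\gamma/2$. On this event, summation by parts and (12) give
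$$\Big|\sum_{n_0\le n<N}\frac{r_n\tilde V_n}n\Big|\le\eta r_{n_0}+2C\eta\sum_{n_0\le n<N}\frac{r_n}n.$$
Thus, by (13), as long as $r_n\ge n^{\lambda'}$ on $[n_0,N)$,
$$r_N\ge\varsigma x_N(1)\ge P_N:=m\lambda_1\sum_{n_0\le n<N}\frac{r_n}n-\eta r_{n_0}.$$

We have $P_{2n_0}\ge\lambda_1c_0r_{n_0}/4$, and the last display gives $P_{N+m}\ge(1+m\lambda_1/N)P_N$. Consequently,
$$r_N\ge c_1r_{n_0}(N/n_0)^{\lambda_1}$$
for a constant $c_1>0$. If $c_1r_{n_0}\ge n_0^{\lambda'}$, induction shows that this holds for all $N\ge n_0$. Since $\lambda_1>\lambda'$ and the norm changes by a factor $1+O(1/n)$ within a block, the claimed growth follows.

It remains to make $r_{n_0}$ large. At any iteration $l<n_0$ and for $i\in Y_l$, the ratio $x_{l+1}(i)/\|x_l\|$ is the sum of a known quantity and an independent variable with a fixed atomless law. So there is a $\delta>0$, independent of $x_0\ne0$, such that $r_{n_0}\ge\delta^{n_0}\|x_0\|$ with probability at least $1-\gamma/2$. Taking $\|x_0\|$ large completes the proof. ∎

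## 4 Convergence Analysis

Theorem 1 leaves open whether a scheduler could shift the estimate by an amount comparable to its standard error. For Lipschitz noise and fixed update frequencies, it cannot.

**Theorem 4 (Fluctuations).** *Let $\alpha_n=a/n$ and $\epsilon_n\equiv0$, and let Assumption 3 hold with $\theta=0$. Suppose that $h(x^*)=0$, that $h$ has derivative $A$ at $x^*$, and that all eigenvalues of $aA$ have real part less than $-1/2$.*

*Let $Y$ and $Y'$ be random schedules that depend on the samples in any way. Suppose that, a.s., both have limiting frequencies $\lim_n\nu(n,i)/n=p_i$ for the same deterministic $p_i>0$, and both runs $\{x_n\}$, $\{x'_n\}$ converge to $x^*$. Then $\sqrt n(x_n-x^*)$ is tight, and*
$$\sqrt n\,(x_n-x_n')\to0\quad\text{in probability}.$$

In particular, a central limit theorem for one such schedule holds for all of them.

*Proof.* Translate coordinates so that $x^*=0$; this preserves the noise condition. Fix an integer $\Lambda\ge2$ with $\sqrt\Lambda\,\|\Lambda^{aA}\|<1/4$. For large $N$, let $n=\lceil N/\Lambda\rceil$. Define
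$$\pi_i(j)=\sum_{k>j}\alpha_kw_i(\zeta^i_k),\qquad T_l(i)=\pi_i(\nu(l-1,i)),\qquad\bar T_l(i)=\pi_i([p_il]),$$
$$T_n^*=\sum_i\sup_{j\ge p_in/2}|\pi_i(j)|,\qquad\omega_n(\delta)=\sum_i\max_{\substack{p_in/2\le j\le j'\le2\Lambda n\\ j'-j\le\delta n}}|\pi_i(j)-\pi_i(j')|.$$
Only $T_l$ depends on the schedule. Doob's inequality gives $\mathbb ET_n^*\le C/\sqrt n$. Tightness in Donsker's theorem, with summation by parts, gives
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,\omega_n(\delta)>\gamma\big)=0\quad\text{for every }\gamma>0.\tag{14}$$

Below, the constants $C$ are deterministic and independent of $\delta$, and the estimates hold beyond a random index. Let $X=\max_{n\le l\le N}\|x_l\|$. Lemma 2 with $\eta=1$ and the differentiability of $h$ give, uniformly for $n\le l\le N$,
$$x_l+T_l=x_n+T_n+\sum_{j=n}^{l-1}B_jAx_j+o(X+n^{-1/2}).\tag{15}$$
By Gronwall's inequality, $X\le C\rho_n$, where $\rho_n=\|x_n\|+T_n^*+n^{-1/2}$. By (15), the iterate then changes by at most $\omega_n(\delta)+C\delta\rho_n$ over any $\delta n$ iterations.

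Convergence of the frequencies implies that $\|T_l-\bar T_l\|\le\omega_n(\delta)$. It also implies that the partial sums of $B_j-\alpha_jI$ on $[n,N)$ tend to zero uniformly. Divide $[n,N)$ into $O(1/\delta)$ intervals of length at most $\delta n$, and freeze $x_j$ on each. This shows that replacing $B_j$ by $\alpha_jI$ and $T$ by $\bar T$ in (15) costs at most $C(\delta\rho_n+\omega_n(\delta))$. Gronwall's inequality now yields
$$\|x_N-\Phi_Nx_n-Q_N\|\le C\big(\delta\rho_n+\omega_n(\delta)\big).\tag{16}$$
Here $\Phi_N=\prod_{j=n}^{N-1}(I+\alpha_jA)\to\Lambda^{aA}$. The vector $Q_N$ is a fixed linear function of $\bar T_n,\dots,\bar T_N$, with $\|Q_N\|\le CT_n^*$. It is the same for both schedules.

With $\delta$ small and $\omega_n(\delta)\le2T_n^*$, (16) gives
$$\sqrt N\|x_N\|\le\tfrac12\sqrt n\|x_n\|+C(1+\sqrt n\,T_n^*).$$
Iterating this bounds $\sqrt N\|x_N\|$ by a term that tends to zero a.s. plus a term with bounded expectation. This proves tightness for both runs.

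Finally, put $d_N=\sqrt N\|x_N-x_N'\|$, and subtract the two instances of (16). Since $\delta$ is arbitrary, tightness and (14) show that $(d_N-d_n/2)^+\to0$ in probability. Iterating this $j$ times, using tightness, and letting $j\to\infty$ proves that $d_N\to0$ in probability. ∎

We now return to parallel simulation. Suppose the simulator for component $i$ needs time $D_i(\zeta^i_k)>0$, with finite mean, to produce its $k$th sample. Samples are applied to the current iterate one at a time, in order of completion.

**Corollary 1.** *In this implementation, let $\alpha_n=a/n$ and $\|\epsilon_{n+1}\|=o(1+\|x_n\|)$ a.s., and let Assumption 3 hold with $\theta=0$. Then the run is regular a.s. If $E_h=\{x:h(x)=0\}$ contains every compact invariant set of $\dot x=h(x)$, then $x_n\to E_h$ a.s.*

*Proof.* By the strong law of large numbers, $\nu(n,i)/n$ converges a.s. to a positive limit proportional to $1/\mathbb ED_i(\zeta^i_1)$. Both sums in the definition of admissibility then tend to $\tau$. Theorem 1 applies. ∎

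In RVI Q-learning [11], a component is a state–action pair, and a sample contains a reward $R$ and a next state $S'$. The noise is $R+\max_bx(S',b)$ minus its mean, which is Lipschitz in $x$. The required properties of $h$ and $E_h$ are proved in [12] for finite weakly communicating Markov decision processes. Corollary 1 therefore gives convergence for rewards of finite variance, however the running time depends on the reward and the next state.

## 5 Discussion

The two noise conditions of [1] give the same conclusions when the schedule depends only on the past. They differ once it can anticipate the samples. Lipschitz noise cannot be exploited, whereas rougher noise can, and $\theta\lambda(Y)=1$ marks the boundary.

This boundary is sharp in terms of the parameters $a,\sigma,\theta,H,\Delta$ and $\mu>0$. For a particular function $h$ and a particular noise, Theorem 2 gives only a sufficient condition. We have not settled the case $\theta\lambda(Y)=1$. The destabilizing scheduler in Theorem 3 also inspects the iterate, and we do not know whether sample-dependent running times alone can destabilize noise with $\theta>0$.
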